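\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cobe}{\textnormal{\textsc{Cobe}}}

\title{Exploration Bonus without Prior Knowledge: Optimal Regret Exponents in
Undiscounted Discrete and Continuous Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regret minimization in undiscounted Markov Decision Processes (MDPs) on $[0,1]^d$ whose rewards and transitions are H\"older continuous with an \emph{unknown} exponent $\alpha\in(0,1]$. We introduce \cobe, an algorithm that combines an exploration bonus with collision tests. It is given neither $\alpha$, nor the H\"older constant, nor a bound on the bias span, and it needs no resets and no mixing assumption. Its regret is $T^{(d+\alpha)/(d+2\alpha)+o(1)}$ for all $\alpha$ simultaneously. This exponent is optimal, and it improves on the exponent $(2d+\alpha)/(2d+2\alpha)$ that C-SCAL$^+$ attains when all three parameters are known. Adaptation does have a price, which is paid on discrete MDPs, and we determine it exactly. For $\beta\in[1/2,2/3]$, the best H\"older exponent compatible with regret $T^{\beta+o(1)}$ on MDPs that aggregate exactly into finitely many states is
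$\max\{\frac{d+\alpha}{d+2\alpha},\,1-\frac{3\beta\alpha}{2d+\alpha}\}$.
The guarantees are statistical: \cobe{} is not computationally efficient.
\end{abstract}

\section{Introduction}

An agent that learns to control an unknown system pays for every experiment with lost reward. Regret measures this loss against an optimal policy. To keep the regret small, the agent must decide how far an observation made in one state can be trusted in nearby states. Algorithms for continuous reinforcement learning (RL) usually receive the answer as an input, in the form of smoothness parameters.

In finite undiscounted MDPs the role of prior knowledge is now well understood. After UCRL \citep{jaksch} and SCAL \citep{fruit}, \citet{zhangji} obtained the optimal regret $\widetilde O(\sqrt{cSAT})$ for large $T$, with $S$ states, $A$ actions and a known bound $c$ on the span of the optimal bias. \citet{boone} dispensed with the knowledge of $c$, and \citet{zamir} reduced the lower-order terms.

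For continuous states, \citet{uccrl} introduced MDPs on $[0,1]^d$ with $(L,\alpha)$-H\"older rewards and transitions, and proved a regret bound $\widetilde O(T^{(2d+\alpha)/(2d+2\alpha)})$. \citet{qian} attained the same rate with C-SCAL$^+$, an implementable algorithm based on an exploration bonus. Their algorithm takes $\alpha$, $L$ and $c$ as inputs, and they ask whether this knowledge can be removed. \citet{lakshmanan} obtain better rates when the transition densities are also smooth in the next state, and \citet{kar} adapt to a zooming dimension in Lipschitz MDPs. In episodic Lipschitz problems the exponent $(d+1)/(d+2)$ is achievable \citep{sinclair}. In all these results the order of smoothness is known. For unknown parameters, \citet{uccrl} outline a model-selection scheme with a still larger exponent. \citet{oams} select among approximate representations of a finite MDP, with a bound that grows with the total size of all candidates.

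The bandit literature shows that such knowledge can be essential. With a continuum of arms, no algorithm is optimal for two H\"older exponents at once \citep{locatelli}, and \citet{hadiji} characterized the rates that remain achievable. \citet{gur} prove an impossibility result for contextual bandits under a margin condition. On the positive side, testing a model can be cheaper than estimating it. This fact underlies adaptive confidence sets \citep{robins} and model selection in linear contextual bandits \citep{foster}. In an undiscounted MDP it is harder to exploit, because the agent has to pay to reach the states that it wants to test, and all its data come from one trajectory that may never mix.

In this paper we determine which regret exponents are achievable without knowledge of $\alpha$, $L$ and $c$. We treat H\"older MDPs together with \emph{discrete} MDPs, whose rewards and transitions are constant on the cubes of an unknown dyadic grid (Def.~\ref{def:classes}). For $\beta\in[1/2,2/3]$ let
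\begin{equation}\label{eq:exponent}
e_\beta(\alpha):=\max\Big\{\frac{d+\alpha}{d+2\alpha},\;1-\frac{3\beta\alpha}{2d+\alpha}\Big\}.
\end{equation}
The following statement collects Thm.~\ref{thm:upper} and Thm.~\ref{thm:lower}.

\begin{theorem}\label{thm:summary}
Fix $\beta\in[1/2,2/3]$. Given only $d$, $A$, $T$ and $\beta$, the algorithm \cobe{} has, with high probability, regret at most $T^{e_\beta(\alpha)+o(1)}$ on every $\alpha$-H\"older MDP, for every $\alpha\in(0,1]$, and regret at most $T^{\beta+o(1)}$ on every discrete MDP. No algorithm with expected regret $T^{\beta+o(1)}$ on the discrete classes has a smaller exponent on the $\alpha$-H\"older classes, for any $\alpha$. In particular, for $\beta=2/3$, \cobe{} attains the minimax exponent $\frac{d+\alpha}{d+2\alpha}$ for all $\alpha\in(0,1]$ at once.
\end{theorem}

For Lipschitz MDPs on $[0,1]$, the exponent $3/4$ of \citet{qian} becomes $2/3$, and the three inputs are no longer needed. Every choice of $\beta$ improves their continuous exponent for every $\alpha$ and $d$. With $\beta=1/2$, the same algorithm also has regret $T^{1/2+o(1)}$ on discrete MDPs, and its exponent is minimax exactly when $\alpha\ge d/4$. The value $2/3$ is a sharp threshold: for every $\beta<2/3$, the second term of~\eqref{eq:exponent} dominates when $\alpha$ is small.

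The improvement concerns the dependence on $T$ and the prior knowledge. The factor $T^{o(1)}$ is $\exp(\kappa\sqrt{\ln T})$, where $\kappa$ depends on the class, so we do not improve the known dependence on $S$, $A$ and $c$ in finite MDPs. Moreover, unlike C-SCAL$^+$, \cobe{} searches an exponentially large finite set.

\section{Preliminaries}

\subsection{Markov Decision Processes}

The state space is $\cS=[0,1]^d$ with the sup-norm, and $\cA$ is a set of $A\ge2$ actions. Playing $a$ in $s$ produces a reward in $[0,1]$ with mean $r(s,a)$ and a next state with law $p(\cdot|s,a)$. All functions are measurable, and $Pv(s,a):=\int v(s')\,p(ds'|s,a)$. A function of $s$ is also viewed as a function of $(s,a)$. As in \citet{uccrl} and \citet{qian}, we assume that the optimality equation
\begin{equation}\label{eq:opt}
g^*+h^*(s)=\max_a\{r(s,a)+Ph^*(s,a)\}
\end{equation}
has a solution with $g^*\in\mathbb R$ and $0\le h^*\le c$. The \emph{optimal gap} is $G^*:=g^*+h^*-r-Ph^*\ge0$.

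The \emph{cubes of level $j$} are the $2^{dj}$ dyadic cubes of side $2^{-j}$ that partition $\cS$, each containing its lower corner. A \emph{cell} of level $j$ is such a cube paired with one action. There are $N_j:=A2^{dj}$ cells of level $j$.

\begin{definition}\label{def:classes}
For $\alpha\in(0,1]$, the H\"older class $\cM(\alpha,L,c)$ consists of the MDPs satisfying~\eqref{eq:opt} and, for all $s,s',a$,
\[
|r(s,a)-r(s',a)|\le L\|s-s'\|^\alpha,\qquad \|p(\cdot|s,a)-p(\cdot|s',a)\|_1\le L\|s-s'\|^\alpha .
\]
The discrete class $\cM_0(j,c)$ consists of the MDPs satisfying~\eqref{eq:opt} in which $r(s,a)$ and $p(\cdot|s,a)$ depend on $(s,a)$ only through its cell of level $j$.
\end{definition}

Every finite weakly communicating MDP can be embedded in a discrete class. Neither class imposes any regularity on $p(\cdot|s,a)$ as a distribution over next states.

\subsection{Planning without span constraint}

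Let $\ell:=\lceil\log_2T\rceil$. SCAL and C-SCAL$^+$ keep the span of their value functions bounded by truncating at the known level $c$. We instead charge a fee that grows exponentially with the value, through the increasing bijection
\[
\varphi(v):=v+2^{v-\ell},\qquad v\in\mathbb R .
\]
Its inverse is $1$-Lipschitz. The fee is negligible near $v=0$, yet it bounds the span by $O(\ell)$.

\begin{proposition}\label{prop:plan}
For every $b:\cS\times\cA\to[1/T,\ell^2]$ there are $\tilde g\in[0,\ell^2+1]$ and $\tilde h$ with $\inf\tilde h=0$ and $\sup\tilde h\le\ell+\log_2(\ell^2+1)$ such that
$\tilde g+\varphi(\tilde h(s))=\max_a(r+b+P\tilde h)(s,a)$ for all $s$.
\end{proposition}

\begin{proof}
Replace $\varphi$ on $(-\infty,0)$ by its tangent at $0$. Its slope is then at least $\varphi'(0)>1$ everywhere. Hence $h\mapsto\varphi^{-1}(\max_a(r+b+Ph)-g)$ is a contraction on bounded functions, and its fixed point $h_g$ is continuous in $g$ for the sup-norm. For $g=0$ the map preserves $\{h\ge0\}$, since $b\ge\varphi(0)$. For $g=\ell^2+1$ it preserves $\{h\le0\}$. So $\inf h_g=0$ for some intermediate $g$, and for this $g$ the modification of $\varphi$ plays no role. Taking suprema in the equation gives $2^{\sup h_g-\ell}\le\ell^2+1$.
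\end{proof}

\subsection{Learning Problem}

The learner knows $d$, $\cA$ and the horizon $T$, and interacts with an unknown MDP along a single trajectory from an arbitrary initial state. It does not know which class contains the MDP. If $r_t$ is the reward received at step $t$, the regret of an algorithm $\mathfrak A$ after $n$ steps is $\Delta(\mathfrak A,n):=ng^*-\sum_{t\le n}r_t$.

\section{\cobe: exploration bonus with collision tests}

\cobe{} starts from the most favourable hypothesis on the smoothness. It weakens the hypothesis only when no value function of that smoothness is consistent with the data. We describe the algorithm in Sec.~\ref{sec:algo} and state what its tests guarantee in Sec.~\ref{sec:tests}. We then show that the bonus gives approximate optimism \emph{even while the hypothesis is false} (Sec.~\ref{sec:optimism}), and we deduce the regret bound (Sec.~\ref{sec:regret}).

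\subsection{The algorithm}\label{sec:algo}

Let $j_0:=\lceil\sqrt\ell\,\rceil$. Cells of level $j_0$ are called \emph{zones}. There are only $C:=N_{j_0}=T^{o(1)}$ of them. We write $z_t$ for the zone of $(s_t,a_t)$.

\paragraph{Stages.} The algorithm runs through the stages $\sigma=\infty,\,1,\,1-\frac1\ell,\dots,\frac1\ell$. Each stage has a budget $B$ and a resolution $\bar j$:
\[
(B,\bar j):=\begin{cases}
\big(\lceil T^\beta\rceil,\ j_0\big)&\text{if }\sigma=\infty,\\[2pt]
\big(\lceil T^{\frac{d+\sigma}{d+2\sigma}}\rceil,\ \max\{j_0,\lceil\frac{\log_2T}{d+2\sigma}\rceil\}\big)&\text{otherwise.}
\end{cases}
\]
We set $E:=B^2/T\ge1$, and we let $\Theta$ be the set of powers of two in $[B/T,1]$. A stage uses only its own data.

\paragraph{Episodes and bonus.} Each zone has a counter $n_z$, equal to $0$ at the start of a stage. An episode ends as soon as some zone $z$ has been visited $\max\{B,2n_z\}$ times within the episode. Then $n_z$ is set to this number, and the episode becomes the \emph{reference episode} of $z$. A zone is \emph{known} if $n_z>0$. The bonus is constant on zones:
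\[
b(z):=B/n_z\in\Theta\ \text{ if $z$ is known},\qquad b(z):=\ell^2\ \text{ otherwise.}
\]

\paragraph{Plans.} A \emph{plan} of stage $\sigma$ is a triple $(g,q,b)$ with the following properties.
\begin{itemize}
\item $g\in[-1,2\ell^2]\cap T^{-1}\mathbb Z$, and $b$ maps zones to $\Theta\cup\{\ell^2\}$.
\item $q:\cS\times\cA\to[0,3\ell]\cap T^{-1}\mathbb Z$ is constant on cells of level $\bar j$. For $j_0\le j<\bar j$, its oscillation on each cell of level $j$ is at most $\ell^22^{-j\sigma}$.
\item The function $h(s):=\varphi^{-1}\big(\max_a(q+b)(s,a)-g\big)$ satisfies $0\le\min h\le1$.
\end{itemize}
The set of plans is finite and does not depend on the data. To a plan we attach its fee, gap, residual and Bellman error:
\begin{align*}
\lambda&:=2^{h-\ell}, & G&:=g+h+\lambda-q,\\
y_t&:=r_t+h(s_{t+1})-q(s_t,a_t), & u&:=r+Ph-q .
\end{align*}
Thus $G(s,a)=\max_{a'}(q+b)(s,a')-q(s,a)\ge b(s,a)$, with equality for a greedy action. For large $T$ we have $h\le2\ell$, $|y_t|\le3\ell$, $|u|\le3\ell$ and $G-b\le2\ell^2$.

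\paragraph{Policy.} During an episode the plan is fixed, and the agent keeps a \emph{temperature} $\theta_t\in\Theta$, initially $1$. It draws $a_t$ uniformly from $\cA_{\theta_t}(s_t)$, where
\[
\cA_\theta(s):=\{a:\ G(s,a)\le b(s,a)+2\ell^2\theta\}.
\]
With probability $1/2$ it keeps its temperature. Otherwise it sets $\theta_{t+1}=\min\{1,2^Jb(z_t)\}$, where $J$ is drawn afresh with $\Prob(J=i)=2^{-i-1}$ for $i\ge0$. This is a form of inverse-gap weighting \citep{abe} in which exploration persists over several steps, as in \citet{dabney}.

\paragraph{Tests.} A plan passes the \emph{mean tests} if $|\sum_ty_t|\le n_z/2$ for every known zone $z$, where the sum runs over the $n_z$ visits to $z$ in its reference episode.

There is a family of \emph{collision tests} for each completed episode of the stage, each $\theta\in\Theta$, each level $j\in\{j_0,\dots,\ell\}$ and each offset $t_0\in\{1,\dots,\ell+1\}$. Number the steps of the episode from $1$, and let $t_i:=t_0+i(\ell+1)$. We say that the index $i\ge1$ \emph{falls in} the level-$j$ cell $\zeta$ if $\theta_{t_i}=\theta$ and $(s_{t_i},a_{t_i})\in\zeta$. The indices are cut into consecutive \emph{segments}. At the start of a segment, set
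\[
w_\zeta:=\big(1+\#\{\text{earlier indices that fall in }\zeta\}\big)^{-1}.
\]
The segment ends when $\ell^3/w_\zeta$ of its indices have fallen in some cell $\zeta$, or when the episode ends. Let $\nu(\zeta)$ be the number of indices of the segment that fall in $\zeta$, and let $|\nu|:=\sum_\zeta\nu(\zeta)$. The plan passes if, in every segment,
\begin{equation}\label{eq:test}
U(y):=\sum_\zeta w_\zeta\sum_{\substack{i<i'\text{ in the segment}\\ \text{both falling in }\zeta}}y_{t_i}y_{t_{i'}}\ \le\ C^3\Big(E+\sqrt{\min\{|\nu|,N_j\}}\Big).
\end{equation}
Collision statistics, and the use of earlier samples to down-weight heavy cells, come from distribution testing \citep{batu,chan,dk}.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Input:} $d$, $\cA$, $T$, $\beta\in[1/2,2/3]$.

\textbf{For} $\sigma=\infty,1,1-1/\ell,\dots,1/\ell$ \textbf{do}
\begin{enumerate}
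\item Set all counters $n_z$ to $0$.
\item Compute the bonus $b$ from the counters.
\item Take the first plan $(g,q,b)$ with this bonus that passes all mean tests and collision tests. If there is none, go to the next stage.
\item Run the policy of this plan until the episode ends. Update the counter and the reference episode of the zone that ended it, and return to step 2.
\end{enumerate}
Stop after $T$ steps. If the stages run out before then, play arbitrarily.
\end{minipage}}
\caption{The algorithm \cobe.}
\end{figure}

\subsection{Guarantees of the tests}\label{sec:tests}

From now on a class is fixed, and $T$ exceeds a threshold that depends only on the class, $d$ and $A$. We write $X\lesssim Y$ for $X\le\exp(O(\sqrt\ell))\,Y$, with a constant that depends on the same parameters. Thus $C\lesssim1$, although $C$ exceeds every fixed power of $\ell$. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability is $T^{-\omega(1)}$, uniformly over the class. This notion is stable under $T^{O(1)}$ intersections.

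In the H\"older case we round $\alpha$ down to a multiple of $1/\ell$. This enlarges the class and changes $T^{e_\beta(\alpha)}$ by a factor of at most $2$. All our constants are uniform over $[\alpha/2,\alpha]$. The \emph{matching stage} is $\sigma=\alpha$ in the H\"older case and $\sigma=\infty$ in the discrete case. A stage is \emph{relevant} if it is not later than the matching stage. Let
\[
(\rho,\delta_0):=\big(2T^{e_\beta(\alpha)-1},\,L2^{-j_0\alpha}\big)\ \text{ (H\"older)},\qquad
(\rho,\delta_0):=\big(2T^{\beta-1},\,0\big)\ \text{ (discrete)}.
\]
Here $\rho$ is the target regret per step, and $\delta_0$ bounds the $L^1$ distance between two transition laws of the same zone. Let $K$ be the least integer with $K\ge c+1$ and $\delta_0^K\le1/T$. Then $K=O(\sqrt\ell)$, so that $(2A)^{O(K)}\lesssim1$. In every relevant stage,
\begin{equation}\label{eq:sizes}
\sqrt T\le T^\beta\le B\le T\rho,\qquad \ln\#\{\text{plans}\}\lesssim2^{d\bar j}\lesssim E .
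\end{equation}
Each stage has at most $C\ell+1$ episodes.

Exploration costs about $B$ per episode. Indeed, the stopping rule gives $\sum_tb(z_t)\le C\ell^2B$ over an episode. The conditional mean of $\theta_{t+1}$ is at most $\theta_t/2+\ell\,b(z_t)$. By Azuma's inequality and $B\ge\sqrt T$, w.o.p.\ every episode satisfies
\begin{equation}\label{eq:cost}
\sum_t\theta_t\lesssim B\qquad\text{and hence}\qquad\sum_tG(s_t,a_t)\lesssim B .
\end{equation}

The first property of the tests is that they never reject the true smoothness (App.~\ref{app:null}).

\begin{lemma}\label{lem:null}
W.o.p., \cobe{} never leaves the matching stage.
\end{lemma}

The second property is that a plan that passes has a small Bellman error on the paths explored from each known zone (App.~\ref{app:power}). For a known zone $z$, let $\bar p_z$ be the average of $p(\cdot|s_t,a_t)$ over the $n_z$ visits in its reference episode, and let $\cA^z_\theta$ be the action sets of that episode. Let $\Theta_z:=\{\theta\in\Theta:\theta\ge\min\{1,2b(z)\}\}$, where $b$ is the current bonus. We write $\E_{z,\theta}$ for the expectation over a trajectory that starts from $s_1\sim\bar p_z$ and draws each $a_i$ uniformly from $\cA_\theta^z(s_i)$.

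\begin{lemma}\label{lem:power}
W.o.p., every plan selected in a relevant stage satisfies the following, for every zone $z$ that is known when the plan is selected.
\begin{enumerate}
\item[(a)] $|u|\le2$ on $z$.
\item[(b)] For all $\theta\in\Theta_z$, $1\le i\le K$ and $\tau\in[1/T,1]$, we have $\E_{z,\theta}\big(|u(s_i,a_i)|-\tau\theta\big)_+\lesssim\rho/\tau$.
\end{enumerate}
\end{lemma}

\subsection{Optimistic Exploration Bonus}\label{sec:optimism}

The bonus is too coarse to dominate the Bellman error at each state. We show instead that it does so up to a bounded potential. We index by $k$ the objects attached to the plan of episode $k$. Fix a number $D\ge1$, to be chosen later, and define
\[
\Phi^{(0)}:=0,\qquad
\Phi^{(n+1)}(s):=\max_a\Big(|u_k|-\tfrac12b_k-\tfrac12G^*-D\rho+P\Phi^{(n)}\Big)_+(s,a).
\]
Thus $\Phi^{(n)}(s)$ is the largest expected sum of $|u_k|-\frac12b_k-\frac12G^*-D\rho$ that a policy can collect from $s$ in at most $n$ steps, if it may stop at will. Let $\Phi_k$ be the increasing limit of $\Phi^{(n)}$. We call episode $k$ \emph{accurate} if $\Phi_k\le3K$ everywhere. This property is determined at the start of the episode. By monotone convergence it implies
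\begin{equation}\label{eq:accurate}
|u_k|\le\tfrac12b_k+\tfrac12G^*+D\rho+\Phi_k-P\Phi_k .
\end{equation}

\begin{lemma}\label{lem:optimism}
There is $\Lambda_0\lesssim1$, independent of $D$, such that w.o.p.\ every accurate episode $k$ of a relevant stage has the following properties, where $T_k$ is its length.
\begin{enumerate}
\item[(a)] $g_k\ge g^*-2D\rho$.
\item[(b)] $\frac12\sum_tG^*(s_t,a_t)+T_k(g_k-g^*+2D\rho)\le\Lambda_0B+3D\rho T_k$.
\item[(c)] Among any $n$ steps of the episode, one has $\lambda_k(s_t)\le2\Lambda_0B/n+6\cdot2^{8K}D\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the definitions of $G_k$, $u_k$ and $G^*$,
\[
(h_k-h^*)-P(h_k-h^*)=G_k-u_k-G^*-(g_k-g^*)-\lambda_k .
\]
Let $V_k^\pm:=h_k-h^*\pm\Phi_k$, so that $|V_k^\pm-h_k|\le4K$. From~\eqref{eq:accurate} and $b_k\le G_k$ we get
\begin{align}
V_k^+-PV_k^+&\ge\tfrac12G_k-\tfrac32G^*-(g_k-g^*)-\lambda_k-D\rho,\label{eq:plus}\\
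\tfrac32G_k+PV_k^--V_k^-&\ge\tfrac12G^*+(g_k-g^*+2D\rho)+\lambda_k-3D\rho.\label{eq:minus}
\end{align}

(a) Choose $s$ with $V_k^+(s)\le\inf V_k^++1/T$. Since $\min h_k\le1$, we have $h_k(s)\le8K+2$, and so $\lambda_k(s)\le2^{8K+2}/T$. Apply~\eqref{eq:plus} at $s$ with an action for which $G^*=0$. This gives $g_k-g^*\ge-D\rho-2^{8K+3}/T$, which is at least $-2D\rho$ because $\rho\ge T^{-1/2}$.

(b) Define $v_0$ by $2^{v_0-4K-\ell}=6D\rho$. The two functions $V=V_k^-$ and $V=\max\{V_k^-,v_0\}$ have span $O(\ell)$ and are fixed before the episode starts. By~\eqref{eq:cost}, telescoping and Azuma's inequality, both satisfy w.o.p.
\begin{equation}\label{eq:lambda0}
\sum_t\big(\tfrac32G_k+PV-V\big)(s_t,a_t)\le\Lambda_0B,
\end{equation}
where $\Lambda_0\lesssim1$ does not depend on $D$. Summing~\eqref{eq:minus} over the episode proves (b).

(c) Take $V=\max\{V_k^-,v_0\}$. If $V_k^-(s_t)>v_0$, then $\lambda_k(s_t)\ge6D\rho$, so by~\eqref{eq:minus} and (a) the summand in~\eqref{eq:lambda0} is at least $\lambda_k(s_t)/2$. Otherwise the summand is nonnegative and $\lambda_k(s_t)\le6\cdot2^{8K}D\rho$. The claim follows.
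\end{proof}

\begin{lemma}\label{lem:accurate}
There is $D\lesssim1$ such that, w.o.p., all episodes of all relevant stages are accurate.
\end{lemma}

\noindent\textbf{Proof sketch.} The complete proof is in App.~\ref{app:accurate}. Under any policy, except with probability $1/T$, one of the last $K$ transitions can be coupled with a draw from some $\bar p_z$. From there on, the path is one that the reference episode of $z$ explored, at a temperature given by the largest gap on the path. Lem.~\ref{lem:power} then bounds the error by a small multiple of that gap, a fraction of the bonus, and a multiple of $\rho$. The gap in question belongs to an older plan. We compare it with $G^*$ by induction on the episodes, in the spirit of the contextual-bandit analyses of \citet{agarwal} and \citet{falcon}.

\subsection{Regret Analysis of \cobe}\label{sec:regret}

\begin{theorem}\label{thm:upper}
For each class of Def.~\ref{def:classes} there is a constant $\kappa$, depending only on the class, $d$ and $A$, with the following property. For all $\beta\in[1/2,2/3]$, all $T\ge2$ and every MDP in the class, with probability at least $1-T^{-2}$,
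\[
\max_{n\le T}\Delta(\cobe,n)\le e^{\kappa\sqrt{\ln T}}\cdot
\begin{cases}T^{e_\beta(\alpha)}&\text{on }\cM(\alpha,L,c),\\ T^\beta&\text{on }\cM_0(j,c).\end{cases}
\]
\end{theorem}

\begin{proof}
The regret is at most $T$, so small horizons are covered by enlarging $\kappa$. For large $T$, Lem.~\ref{lem:null} and Lem.~\ref{lem:accurate} show that w.o.p.\ every step belongs to an accurate episode of a relevant stage. There are at most $(\ell+1)(C\ell+1)\lesssim1$ episodes, and $B\le T\rho$ in each of them. Parts (a) and (b) of Lem.~\ref{lem:optimism} therefore give $\sum_{t\le T}G^*(s_t,a_t)\lesssim T\rho$. Finally,
\[
g^*-r_t=G^*(s_t,a_t)+\big[h^*(s_{t+1})-h^*(s_t)\big]+\big[(r+Ph^*)(s_t,a_t)-r_t-h^*(s_{t+1})\big].
\]
The first bracket telescopes. The second is a bounded martingale difference, whose partial sums are w.o.p.\ $\lesssim\sqrt T\le T\rho$.
\end{proof}

\noindent\textbf{Remark.} The bound holds from any initial state and for all $n\le T$. Restarting \cobe{} with horizons $2,4,8,\dots$ therefore gives the same bounds on the expected regret without knowledge of $T$.

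\section{The price of adaptation}

Both terms of~\eqref{eq:exponent} are necessary, even for an algorithm that is designed for one value of $\alpha$.

\begin{theorem}\label{thm:lower}
For every $d\ge1$ and $\alpha\in(0,1]$ there are $\kappa'>0$ and $T_0$ such that the following holds for all $T\ge T_0$ and $B\ge\sqrt T$. If an algorithm has expected regret at most $B$ on every MDP in $\cM_0(1,1)$, then on some MDP in $\cM(\alpha,8,1)$ its expected regret is at least
\[
\kappa'\,T\max\big\{T^{-\frac{\alpha}{d+2\alpha}},\ B^{-\frac{3\alpha}{2d+\alpha}}\big\}.
\]
\end{theorem}

Taking $B=T$ gives the minimax lower bound for all algorithms. Taking $B=T^{\beta+o(1)}$ gives the converse part of Thm.~\ref{thm:summary}.

\medskip
\noindent\textbf{Proof sketch.} The complete proof is in App.~\ref{app:lower}. The first term is the usual bound for bandits with covariates \citep{rigollet}. For the second, the agent may pay $\eps$ to make an excursion to a random state in a remote region. In the discrete MDP this region is useless. In the H\"older MDP it contains $N\asymp\eps^{-d/\alpha}$ small cubes, and choosing the right action in each cube more than repays the cost. The distribution over the cubes is unknown, and the agent cannot observe it without paying. Telling the two MDPs apart is then a closeness-testing problem, which needs of order $N^{2/3}\eps^{-4/3}$ samples. The budget allows only $B/\eps$ excursions. Equating the two quantities gives $\eps\asymp B^{-3\alpha/(2d+\alpha)}$.

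\section{Conclusion}

In undiscounted H\"older MDPs, the optimal regret exponent can be reached without knowing the smoothness or the bias span. At the level of exponents, this answers the question on adaptivity raised by \citet{qian}. Being optimal for all $\alpha$ forces regret $T^{2/3-o(1)}$ on some discrete MDPs, and~\eqref{eq:exponent} describes the whole trade-off. Three questions remain open: whether the same exponents can be attained in polynomial time, whether the factor $\exp(\kappa\sqrt{\ln T})$ can be made polylogarithmic, and what the trade-off is for smoothness $\alpha>1$.

\appendix
\bigskip
\noindent\textbf{Structure of the appendix.} App.~\ref{app:upper} proves Lem.~\ref{lem:null}, \ref{lem:power} and~\ref{lem:accurate}, treating the continuous and discrete cases together. App.~\ref{app:lower} proves the lower bound. App.~\ref{app:prob} proves the martingale inequality used in App.~\ref{app:upper}.

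\section{Continuous and discrete MDPs: the analysis of \cobe}\label{app:upper}

We work in a relevant stage. For every plan and every $j\ge j_0$, the oscillation of $u$ on a cell of level $j$ is at most
\begin{equation}\label{eq:osc}
2\ell^22^{-j\alpha}\ \text{ (H\"older)},\qquad 0\ \text{ (discrete)}.
\end{equation}
Indeed, in the H\"older case $r+Ph$ contributes at most $L(1+2\ell)2^{-j\alpha}$, and $q$ contributes at most $\ell^22^{-j\alpha}$ because $\sigma\ge\alpha$.

Within an episode, $\omega_t:=(s_t,\theta_t,a_t)$ is a time-homogeneous Markov chain. We denote its kernel by $Q$, and by $\cF_t$ the history up to and including $\omega_t$. We regard the episode as an initial piece of a run of $2T$ steps of this chain, whose remainder is fictitious. Concentration inequalities are applied to this run, conditionally on the earlier episodes and simultaneously for all times. They therefore hold at the random ends of episodes and segments. Union bounds over episodes, temperatures, levels, offsets, cells and starting indices cost a factor $T^{O(1)}$, and we leave them implicit.

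\subsection{The collision statistic along a trajectory}

The chain need not mix. What replaces mixing is that its $\ell$-step laws nearly lie in a space of small dimension. This is a quantitative form of quasi-compactness \citep{yosida}.

\begin{lemma}\label{lem:rank}
There are $R\le C\ell^2$ signed measures $\mu_1,\dots,\mu_R$ with $\|\mu_m\|_1\le1$ such that, for each $\omega$, some vector $x(\omega)\in[0,1]^R$ satisfies $\|Q^\ell(\omega,\cdot)-\sum_mx_m(\omega)\mu_m\|_1\le T^{-10}$.
\end{lemma}

\begin{proof}
Group the points $\omega$ by zone and temperature into at most $C\ell$ classes. Let $Q_0(\omega,\cdot)$ be the row of $Q$ at a fixed representative of the class of $\omega$, and let $Q_1:=Q-Q_0$. The law of the next temperature is constant on a class, and the law of the next action depends only on the next state and temperature. Hence the rows of $Q_1$ have norm at most $\delta_0\le2^{-10}$. Now
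\[
Q^\ell=\sum_{i=0}^{\ell-1}Q^{\ell-1-i}Q_0Q_1^i+Q_1^\ell .
\]
Take as the $\mu_m$ the rows of the kernels $Q_0Q_1^i$ for $i<\ell$, one for each class. The coefficients are probabilities of classes under $Q^{\ell-1-i}(\omega,\cdot)$, and the remainder has norm at most $\delta_0^\ell\le T^{-10}$.
\end{proof}

Fix an episode, a temperature $\theta$, a level $j$ and an offset $t_0$. Let $\cG_i:=\cF_{t_i+1}$, and write $\E_i$ for $\E[\,\cdot\,|\cG_i]$. The whole step $t_i$ is $\cG_i$-measurable. Given $\cG_{i-1}$, the point $\omega_{t_i}$ has law $Q^\ell(\omega_{t_{i-1}+1},\cdot)$. For an interval of indices and $F\subseteq\cS\times\cA$, define the realized and predictable measures
\[
\nu(F):=\sum_i\one\{\theta_{t_i}=\theta,\,(s_{t_i},a_{t_i})\in F\},\qquad
\bar\nu(F):=\sum_i\E_{i-1}\one\{\theta_{t_i}=\theta,\,(s_{t_i},a_{t_i})\in F\}.
\]
By Prop.~\ref{prop:mart}(b) with $x=\ell^{3/2}$, w.o.p., for all intervals and for $F$ any cell or the whole space,
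\begin{equation}\label{eq:counts}
\nu(F)\le2\bar\nu(F)+\ell^2,\qquad\bar\nu(F)\le2\nu(F)+\ell^2 .
\end{equation}
We work on this event. In every segment we then have
\begin{equation}\label{eq:weights}
w_\zeta\,\nu(\zeta)\le\ell^3,\qquad w_\zeta\,\bar\nu(\zeta)\le3\ell^3 .
\end{equation}

\begin{lemma}\label{lem:segments}
The number of segments is $O(R\ell)\lesssim1$.
\end{lemma}

\begin{proof}
We use a determinant-doubling argument \citep[see][]{abbasi}. Let $v_m\in[0,T]^R$ be the sum of the vectors $x(\omega_{t_{i-1}+1})$ over the $m$-th segment, and let $\Sigma_m:=R^{-1}I+\sum_{m'<m}v_{m'}v_{m'}^\top$. Suppose that the $m$-th segment is ended by the cell $\zeta$. Let $\nu^-$ and $\bar\nu^-$ refer to all earlier indices. Then $\nu(\zeta)=\ell^3(1+\nu^-(\zeta))$, so~\eqref{eq:counts} gives
\[
\bar\nu(\zeta)\ge\tfrac{\ell^3}{3}\big(1+\nu^-(\zeta)\big)\ge\tfrac\ell6\big(1+\bar\nu^-(\zeta)\big).
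\]
Let $v\in[-1,1]^R$ list the masses that $\mu_1,\dots,\mu_R$ give to the cell $\zeta$ at temperature $\theta$. By Lem.~\ref{lem:rank},
\[
\langle v_m,v\rangle\ge\bar\nu(\zeta)-1,\qquad
\|v\|_{\Sigma_m}\le1+\sum_{m'<m}|\langle v_{m'},v\rangle|\le2+\bar\nu^-(\zeta).
\]
By Cauchy--Schwarz, $\|v_m\|_{\Sigma_m^{-1}}\ge1$, so $\det\Sigma_{m+1}\ge2\det\Sigma_m$. On the other hand, $\det\Sigma_m/\det\Sigma_1\le(1+R^2T^3)^R$ for all $m$.
\end{proof}

For a function $f(s,a,r,s')$ of one step, define $U(f)$ as in~\eqref{eq:test}, and let $\bar f(s,a)$ be the conditional mean of $f$ given $(s,a)$. For a segment, define the vector $M(f)\in\mathbb R^{N_j}$ by
\[
M(f)_\zeta:=\sqrt{w_\zeta}\int_\zeta\bar f\,d\bar\nu .
\]
For the residual of a plan we have $\bar y=u$. Norms of vectors in $\mathbb R^{N_j}$ are Euclidean.

\begin{lemma}\label{lem:quad}
Fix $f$ with $|f|\le1$, and fix $x\ge\ell^2$. On the event~\eqref{eq:counts}, outside an event of probability $T^{O(1)}e^{-x}$, every segment satisfies
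\[
\big|2U(f)-\|M(f)\|^2\big|\le\ell^{O(1)}\big(\sqrt{Cx\mathsf V}+Cx\big),\qquad
\mathsf V:=\min\Big\{|\nu|,\ N_j+x+\sum_\zeta w_\zeta\bar\nu(\zeta)^2\sup_\zeta\bar f^{\,2}\Big\}.
\]
\end{lemma}

\begin{proof}
Condition on the past at the start of the segment, which fixes the weights, and renumber the indices of the segment as $1,\dots,n$. Let $\psi_i\in\mathbb R^{N_j}$ be $\sqrt{w_\zeta}$ times the unit vector of $\zeta$ if $i$ falls in $\zeta$, and $0$ if $i$ falls in no cell. Let $f_i$ be the value of $f$ at step $t_i$, and set
\[
Y_i:=f_i\psi_i,\qquad S_i:=\sum_{i'\le i}Y_{i'},\qquad M_i:=\sum_{i'\le i}\E_{i'-1}Y_{i'},\qquad V:=\sum_\zeta\max_{i\le n}S_i(\zeta)^2 .
\]
Then $M_n=M(f)$ and $U(f)=\sum_i\langle S_{i-1},Y_i\rangle$. By~\eqref{eq:weights}, for every cell $\zeta$,
\begin{equation}\label{eq:gram}
\sum_{i\le n}\big(\psi_i(\zeta)^2+\E_{i-1}\psi_i(\zeta)^2\big)\le4\ell^3 .
\end{equation}
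Each $\psi_i$ has at most one nonzero coordinate, so the same bound holds for $\langle v,\psi_i\rangle$ with any unit vector $v$.

By Lem.~\ref{lem:rank}, all the vectors $\E_{i-1}Y_i$ lie within $T^{-10}$ of one subspace of dimension at most $R$, and this subspace is fixed at the start of the segment. Let $\Pi$ be the orthogonal projection onto it. Then
\begin{equation}\label{eq:split}
2U(f)=\|\Pi S_n\|^2-\sum_i\|\Pi Y_i\|^2+2\sum_iX_i,\qquad X_i:=\langle(I-\Pi)S_{i-1},Y_i\rangle .
\end{equation}

For the first term, apply Prop.~\ref{prop:mart}(a) along each vector of an orthonormal basis of the subspace. With~\eqref{eq:gram}, this gives $\|\Pi S_n-M_n\|=O(\sqrt{\ell^3Rx})$. Since $\|\Pi S_n\|^2\le V$, we get
\[
\big|\|\Pi S_n\|^2-\|M_n\|^2\big|=O\big(\sqrt{\ell^3RxV}+\ell^3Rx\big).
\]
The second term of~\eqref{eq:split} is at most $4\ell^3R$ in absolute value, by~\eqref{eq:gram}. For the third term, note that $|\E_{i-1}X_i|\le T^{-9}$ and
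\[
X_i^2\le2\langle S_{i-1},\psi_i\rangle^2+2\|S_{i-1}\|^2\|\Pi\psi_i\|^2 .
\]
By~\eqref{eq:gram}, $\sum_i(X_i^2+\E_{i-1}X_i^2)\le16\ell^3RV$. Prop.~\ref{prop:mart}(a) now gives $|\sum_iX_i|=O(\sqrt{x(1+\ell^3RV)})$.

It remains to show that $V\le\ell^{O(1)}\mathsf V$. First, $V\le\sum_\zeta w_\zeta\nu(\zeta)^2\le\ell^3|\nu|$. Second,
\[
V\le2\sum_\zeta w_\zeta\bar\nu(\zeta)^2\sup_\zeta\bar f^{\,2}+2\sum_\zeta\max_{i\le n}(S_i-M_i)(\zeta)^2 .
\]
To bound the last sum, apply Prop.~\ref{prop:mart}(a) to the variables $\sum_\zeta v_\zeta\one\{i\le i_\zeta\}Y_i(\zeta)$. Take a union bound over all $(i_\zeta)\in\{0,\dots,T\}^{N_j}$ and over all $v$ in a $\frac12$-net of the unit sphere with at most $5^{N_j}$ points. By~\eqref{eq:gram}, the last sum is $O(\ell^3(x+\ell N_j))$.
\end{proof}

We also record a bound for the mean tests. By Prop.~\ref{prop:mart}(a) and~\eqref{eq:sizes}, w.o.p., for every plan and every known zone $z$, the sum of $y_t-u(s_t,a_t)$ over the visits to $z$ in its reference episode is $\lesssim\sqrt{En_z}$ in absolute value. The ratio $E/n_z\le B/T\le\rho$ is polynomially small in $T$. Hence
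\begin{equation}\label{eq:mean}
\Big|\sum_t\big(y_t-u(s_t,a_t)\big)\Big|\le n_z/4 .
\end{equation}

\subsection{The true smoothness is never rejected (proof of Lem.~\ref{lem:null})}\label{app:null}

Consider the matching stage, and fix a bonus function $b$. Take $(\tilde g,\tilde h)$ from Prop.~\ref{prop:plan}, and let $\tilde q:=r+P\tilde h\in[0,3\ell]$. On a cell of level $j\ge j_0$, the oscillation of $\tilde q$ is at most $\frac12\ell^22^{-j\alpha}$ in the H\"older case, and it is $0$ in the discrete case.

On each cell of level $\bar j$, let $q$ be the value of $\tilde q$ at the lower corner, rounded down to $T^{-1}\mathbb Z$. In the H\"older case we have $\frac12T^{-1/2}\le2^{-\bar j\alpha}\le B/T$. So in both cases $q$ obeys the oscillation constraints, and $\|q-\tilde q\|_\infty\le\epsilon_0:=\ell^2B/T$.

Choose $g\in[\tilde g-2\epsilon_0,\tilde g-\epsilon_0]\cap T^{-1}\mathbb Z$. Then $0\le\varphi(h)-\varphi(\tilde h)\le3\epsilon_0$, and hence $0\le h-\tilde h\le3\epsilon_0\le1$. Thus $(g,q,b)$ is a plan, and its error satisfies $\|u\|_\infty\le4\epsilon_0\le1/4$. By~\eqref{eq:mean}, it passes the mean tests.

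We have defined at most $(\ell+1)^C$ plans, one for each $b$, and they do not depend on the data. Apply Lem.~\ref{lem:quad} to each of them, with $f=y/(3\ell)$ and $x=C\ell^2$. By~\eqref{eq:weights},
\[
\|M(y)\|^2\le\sum_\zeta w_\zeta\bar\nu(\zeta)^2\sup_\zeta u^2\le3\ell^3T\|u\|_\infty^2\le\ell^{O(1)}E .
\]
Therefore, w.o.p., $U(y)\le\ell^{O(1)}C^2\big(E+\sqrt{\min\{|\nu|,N_j\}}\big)$ in every segment. Since $C$ exceeds every fixed power of $\ell$, the test~\eqref{eq:test} is passed. So step 3 of the algorithm always finds a plan in the matching stage. \qed

\subsection{High probability bound on the Bellman error (proof of Lem.~\ref{lem:power})}\label{app:power}

By the mean test and~\eqref{eq:mean}, the average of $u$ over the visits to $z$ is at most $3/4$ in absolute value. By~\eqref{eq:osc}, $u$ oscillates by at most $1$ on $z$. This proves (a).

For (b), fix a completed episode, a temperature $\theta$ and an offset. Let $n:=B/\theta\in[B,T]$. By~\eqref{eq:cost} and~\eqref{eq:counts}, the total masses of $\nu$ and $\bar\nu$ over the episode are $\lesssim n$. We use the collision tests at one level $j$, chosen as follows.
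\begin{itemize}
\item In the discrete case, let $j:=j_0$ and $\eps:=0$.
\item In the H\"older case, let $\gamma:=d/\alpha$, $\theta':=\max\{\theta,\rho\}$ and $\eps:=\sqrt{\rho\theta'}$. Let $j\ge j_0$ be the least level with $2\ell^22^{-j\alpha}\le\eps$.
\end{itemize}
In the H\"older case, the two terms of~\eqref{eq:exponent} give
\begin{equation}\label{eq:rho}
\rho^{-(\gamma+2)}\le T,\qquad\rho^{-(2\gamma+1)}\le T^{3\beta}\le B^3 .
\end{equation}
Hence $N_j\lesssim\eps^{-\gamma}\le\rho^{-\gamma}\le T\rho^2$, and in particular $j\le\ell$. In both cases $u$ oscillates by at most $\eps$ on cells of level $j$. Since $n\eps^2\le n\rho^2+B\rho$, we also have
\begin{equation}\label{eq:three}
N_j+E+n\eps^2\lesssim T\rho^2 .
\end{equation}

\paragraph{Step 1: in every segment, $\|M(y)\|^2\lesssim B\rho$.}
Apply Lem.~\ref{lem:quad} to $y/(3\ell)$ for all plans. By~\eqref{eq:sizes}, the union bound needs only $x\lesssim E$. On a cell, $\sup|u|$ exceeds the absolute value of the $\bar\nu$-mean of $u$ by at most $\eps$. With~\eqref{eq:weights}, this gives
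\[
\sum_\zeta w_\zeta\bar\nu(\zeta)^2\sup_\zeta u^2\lesssim\|M(y)\|^2+n\eps^2 .
\]
So a plan that passes~\eqref{eq:test} satisfies
\[
\|M(y)\|^2\lesssim E+\sqrt{E\big(N_j+E+n\eps^2+\|M(y)\|^2\big)} .
\]
Solving for $\|M(y)\|$ and using~\eqref{eq:three}, we obtain $\|M(y)\|^2\lesssim\sqrt{ET\rho^2}=B\rho$.

\paragraph{Step 2: in every segment, $\|M(y)\|^2\lesssim E+\sqrt n$.}
Here we replace the union bound by chaining. The map $\mathcal D(f):=2U(f)-\|M(f)\|^2$ is a quadratic form in $f$. Let $\mathcal D(f,f')$ be the associated symmetric bilinear form. By polarization and Lem.~\ref{lem:quad}, for fixed $f$ and $f'$, outside an event of probability $T^{O(1)}e^{-x}$,
\begin{equation}\label{eq:bilinear}
|\mathcal D(f,f')|\lesssim\|f\|_\infty\|f'\|_\infty\big(\sqrt{xn}+x\big).
\end{equation}
For $j_0\le m\le\bar j$, let $y^{(m)}$ be the residual $y$ with $s$ and $s'$ replaced by the lower corners of their cubes of level $m$. Then $y^{(\bar j)}=y$. Since $b$ is constant on zones and $\varphi^{-1}$ is $1$-Lipschitz, $h$ obeys the same oscillation bounds as $q$. Hence $\|y^{(m)}-y^{(m-1)}\|_\infty\lesssim2^{-m\sigma}$.

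The function $y^{(m)}$ determines $y^{(m-1)}$, and it is itself determined by $g$, $b$ and $N_m$ values of $q$. A union bound in~\eqref{eq:bilinear} at level $m$ therefore needs only $x\lesssim2^{dm}$. We write
\[
\mathcal D(y)=\mathcal D(y^{(j_0)})+\sum_{m=j_0+1}^{\bar j}\mathcal D\big(y^{(m)}-y^{(m-1)},\,y^{(m)}+y^{(m-1)}\big),
\]
and we obtain, w.o.p.\ and for all plans,
\[
|\mathcal D(y)|\lesssim\sqrt n+\sum_{m=j_0+1}^{\bar j}\big(2^{m(d/2-\sigma)}\sqrt n+2^{dm}\big).
\]
The sum is empty if $\sigma=\infty$. Otherwise $2^{dm}\lesssim E$ and $2^{m(d/2-\sigma)}\le1+2^{\bar j(d/2-\sigma)}\lesssim1+\sqrt E\,B/T$. Moreover $\sqrt{En}\,B/T\le E$, because $n\le T$. Thus $|\mathcal D(y)|\lesssim\sqrt n+E$, and the claim follows from~\eqref{eq:test}.

\paragraph{Step 3: the number $\xi:=\min\{B\rho,\,E+\sqrt n\}$ satisfies $\xi N_j\lesssim n^2\rho^2$.}
In the discrete case this holds because $N_j\lesssim1\le B\rho\le n\rho$. In the H\"older case we have $N_j\lesssim(\rho\theta')^{-\gamma/2}$ and $n\ge B/\theta'$. In each of the two inequalities below, both sides are powers of $\theta'\in[\rho,1]$, so it is enough to check the endpoints. We use~\eqref{eq:rho} and $B\ge\sqrt T$.
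\begin{itemize}
\item If $\gamma\le2$, we use $\xi\le B\rho$, and we need $(\rho\theta')^{-\gamma/2}\le B\rho/\theta'^2$. At $\theta'=1$, we have $\rho^{-\gamma/2}\le\sqrt T\rho\le B\rho$. At $\theta'=\rho$, we have $\rho^{-\gamma}\le T^{\gamma/(\gamma+2)}\le B\le B/\rho$.
\item If $\gamma>2$, we use $\xi\le E+\sqrt n$. Since $EN_j\lesssim B^2\rho^2\le n^2\rho^2$, we need only $(\rho\theta')^{-\gamma/2}\le(B/\theta')^{3/2}\rho^2$. At $\theta'=1$, this follows from $\rho^{-(\gamma+4)}\le T^{(\gamma+4)/(\gamma+2)}\le T^{3/2}\le B^3$. At $\theta'=\rho$, it is exactly the second inequality of~\eqref{eq:rho}.
\end{itemize}

\paragraph{Step 4: merging the segments.}
From now on $\bar\nu$ refers to all indices of the episode, and $\bar u_\zeta$ is the $\bar\nu$-mean of $u$ on $\zeta$. By~\eqref{eq:counts}, the weights of every segment satisfy $1/w_\zeta\le2\ell^2(1+\bar\nu(\zeta))$. The triangle inequality, Lem.~\ref{lem:segments} and Steps 1 and 2 then give
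\[
\sum_\zeta\frac{\bar\nu(\zeta)^2\,\bar u_\zeta^2}{1+\bar\nu(\zeta)}\lesssim\xi .
\]
Let $\tau\le1$. Since $\eps\le\tau\theta/2+\rho/\tau$, on the cell $\zeta$ we have
\[
(|u|-\tau\theta)_+\le\frac\rho\tau+\Big(|\bar u_\zeta|-\frac{\tau\theta}2\Big)_+\le\frac\rho\tau+\min\Big\{\frac{\bar u_\zeta^2}{\tau\theta},\,|\bar u_\zeta|\Big\}.
\]
We use the first term of the minimum on cells with $\bar\nu(\zeta)\ge1$. On the other cells we use the second term and Cauchy--Schwarz. By Step 3 and $\xi\le B\rho=n\theta\rho$,
\begin{equation}\label{eq:merged}
\int(|u|-\tau\theta)_+\,d\bar\nu\lesssim\frac{n\rho}\tau+\frac\xi{\tau\theta}+\sqrt{\xi N_j}\lesssim\frac{n\rho}\tau .
\end{equation}

\paragraph{Step 5: paths that start from a zone.}
At the cost of a factor $2$, we may round $\tau$ down to a power of two. Let $Z_t:=\one\{\theta_t=\theta\}(|u(s_t,a_t)|-\tau\theta)_+\in[0,3\ell]$. We apply Prop.~\ref{prop:mart}(b) twice, each time with a union bound over all plans and all such $\tau$. Each application costs an additive term $\lesssim E\le n\rho$.

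First, we sum~\eqref{eq:merged} over the offsets and add the first $\ell+1$ steps. This gives $\sum_tZ_t\lesssim n\rho/\tau$, where $t$ ranges over the episode. Second, for $1\le i\le K$, we split the steps according to their residue modulo $i$. The at most $K$ fictitious terms contribute at most $3\ell K$, and we get
\[
\sum_t\E[Z_{t+i}\,|\,\cF_t]\lesssim n\rho/\tau .
\]

Now let the episode be the reference episode of $z$, and let $\theta\in\Theta_z$. During that episode, the bonus of $z$ capped at $1$ was $\min\{1,2b(z)\}$. After a visit to $z$, the temperature is therefore redrawn, found equal to $\theta$, and then kept $i-1$ times, with probability at least $2^{-i-1}b(z)/\theta$. These draws are independent of the transitions. Keeping only the $n_z=B/b(z)$ visits to $z$ in the last sum, we obtain
\[
2^{-i-1}\,\frac B\theta\;\E_{z,\theta}\big(|u(s_i,a_i)|-\tau\theta\big)_+\lesssim\frac{n\rho}\tau .
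\]
Since $n=B/\theta$ and $2^K\lesssim1$, this proves (b). \qed

\subsection{All episodes are accurate (proof of Lem.~\ref{lem:accurate})}\label{app:accurate}

We work on the events of Lem.~\ref{lem:power} and Lem.~\ref{lem:optimism}, and we argue by induction within a stage. Consider an episode with bonus $b$ and Bellman error $u$, and suppose that all earlier episodes of the stage are accurate. Below, $\Lambda$ is one sufficiently large deterministic number with $1\le\Lambda\lesssim1$. It does not depend on $D$ or on the episode.

\subsubsection{Comparing the gaps of a reference episode with the optimal gaps}

Let $z$ be a known zone, with reference episode $k$. Since $T_k\ge n_z=B/b(z)$, Lem.~\ref{lem:optimism}(b) gives $g_k-g^*\le\Lambda_0b(z)+D\rho$. By Lem.~\ref{lem:optimism}(c), there is a state $s_z$ in the cube of $z$ with $\lambda_k(s_z)\le2\Lambda_0b(z)+6\cdot2^{8K}D\rho$. Define
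\[
W_z:=\big(h_k(s_z)+4K+2-V_k^+\big)_+\in[0,3\ell].
\]
The oscillation of $h_k$ on the cube of $z$ is at most $1$, so $W_z\ge1$ on this cube. If $W_z(s)>0$, then $h_k(s)\le h_k(s_z)+8K+2$, and so $\lambda_k(s)\le2^{8K+2}\lambda_k(s_z)$. With $\epsilon_z:=\Lambda(b(z)+D\rho)$, inequality~\eqref{eq:plus} therefore yields
\begin{equation}\label{eq:W}
PW_z-W_z\ge\one\{W_z>0\}\big(\tfrac12G_k-\tfrac32G^*-\epsilon_z\big).
\end{equation}
Let
\[
F_z(s,a):=\one\{W_z(s)>0\}\,G_k(s,a)+\int\big(W_z(s')-W_z(s)\big)^2\,p(ds'|s,a).
\]
By~\eqref{eq:W}, the first term is at most $2(PW_z-W_z)+3G^*+2\epsilon_z$. The second term equals $P(W_z^2)-W_z^2-2W_z(PW_z-W_z)$, which is at most $P(W_z^2)-W_z^2+3\ell(3G^*+2\epsilon_z)$. Hence, with $\Psi_z:=2W_z+W_z^2\in[0,10\ell^2]$,
\begin{equation}\label{eq:F}
F_z\le10\ell\,(G^*+\epsilon_z)+P\Psi_z-\Psi_z .
\end{equation}

\subsubsection{Bounding the error along an arbitrary policy}

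The data are now fixed. Consider a new trajectory, from any initial state, under any policy that stops after a bounded number of steps. Let $I_t$ be the indicator that step $t$ is played. It is nonincreasing in $t$, and it is decided together with $a_t$. We continue the trajectory arbitrarily after the policy stops. A subscript $t$ denotes evaluation at $(s_t,a_t)$. Set
\[
\eta:=\frac1{80K^3C\ell^2\Lambda},\qquad\tau_z:=\min\Big\{\eta,\ \frac{8K\Lambda\rho}{b(z)}\Big\}\in[1/T,1]\quad\text{for known }z.
\]
We claim that
\begin{equation}\label{eq:window}
\E\sum_tI_t|u_t|\le2K+\E\sum_tI_t\Big[\tfrac12b_t+\Big(2+\frac{K\Lambda}\eta\Big)\rho+4K^3\sum_{z\text{ known}}\tau_zF_z(s_t,a_t)\Big].
\end{equation}

Let $\hat u:=\min\{|u|,2\}$. By Lem.~\ref{lem:power}(a) and $3\ell\le\ell^2/8$, we have $|u|\le\hat u+b/8$. The first $K$ steps contribute at most $2K$ to $\sum_tI_t\hat u_t$.

For an unknown zone $z$, let $\bar p_z$ be any one of its transition laws. Using extra randomness, mark the transition from $(s_m,a_m)$ to $s_{m+1}$ as \emph{regular} with probability $\frac{d(p\wedge\bar p_{z_m})}{dp}(s_{m+1})$, where $p=p(\cdot|s_m,a_m)$. Given the past, a transition is irregular with probability at most $\delta_0$. Moreover, the law of $s_{m+1}$ restricted to the event that the transition is regular is dominated by $\bar p_{z_m}$. For $t>K$,
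\[
I_t\hat u_t\le2I_{t-K}\one\{\text{transitions }t-K,\dots,t-1\text{ are irregular}\}+\sum_{m=t-K}^{t-1}I_t\hat u_t\,\one\{\text{transition $m$ is regular}\}.
\]
The first term has expectation at most $2\delta_0^K\,\E I_{t-K}\le2\rho\,\E I_{t-K}$.

Consider the term of index $m$, and write $z=z_m$. If $z$ is unknown, this term is at most $2I_m\le I_mb_m/(8K)$. Suppose that $z$ is known, with reference episode $k$. Let $\mathcal E_\theta$ be the event that $a_{t'}\in\cA^z_\theta(s_{t'})$ for all $m<t'\le t$. Let $\vartheta$ be the least $\theta\in\Theta_z$ for which $\mathcal E_\theta$ occurs. It exists because $\cA^z_1(s)=\cA$. Then
\begin{equation}\label{eq:layers}
\hat u_t\le\tau_z\vartheta+\sum_{\theta\in\Theta_z}\one_{\mathcal E_\theta}\,(|u_t|-\tau_z\theta)_+ .
\end{equation}

We first bound the sum in~\eqref{eq:layers}. The uniform distribution on $\cA_\theta^z(s)$ gives probability at least $1/A$ to each of its elements. So, given the history up to $(s_m,a_m)$, the expectation of this sum on the event that transition $m$ is regular is at most
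\[
A^K\sum_{\theta\in\Theta_z}\E_{z,\theta}\big(|u(s_{t-m},a_{t-m})|-\tau_z\theta\big)_+\le\frac{\Lambda\rho}{\tau_z}\le\frac{\Lambda\rho}\eta+\frac{b_m}{8K},
\]
by Lem.~\ref{lem:power}(b). We multiply this bound by $I_m\ge I_t$.

For the first term of~\eqref{eq:layers}, we use the pathwise inequality
\[
\vartheta\le2b_m+2\sum_{t'=m+1}^t\one\{W_z(s_{t'})>0\}\,G_k(s_{t'},a_{t'})+K\sum_{t'=m}^{t-1}\big(W_z(s_{t'+1})-W_z(s_{t'})\big)^2 .
\]
To prove it, recall that $W_z(s_m)\ge1$. If $W_z$ vanishes somewhere on the path, then the last term is at least $1\ge\vartheta$, by Cauchy--Schwarz. Otherwise all the indicators equal $1$. In that case the inequality holds because $G_k(s,a)\le\theta$ implies $a\in\cA^z_\theta(s)$, and $\Theta_z$ consists of all powers of two between $\min\{1,2b_m\}$ and $1$.

Multiply this inequality by $I_t\tau_z$, use $I_t\le I_{t'}$ in each summand, and bound the terms of the zone $z_m$ by the sum over all known zones. Since $2\tau_z\le1/(8K)$, the first term of~\eqref{eq:layers} contributes in expectation at most
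\[
\frac{\E[I_mb_m]}{8K}+2K\sum_{z\text{ known}}\tau_z\sum_{t'=m}^t\E\big[I_{t'}F_z(s_{t'},a_{t'})\big].
\]

We now sum over all pairs $(t,m)$. Each $m$ occurs in at most $K$ pairs, and each $t'$ in at most $K(K+1)\le2K^2$ pairs. The bonus has appeared four times, each time with total coefficient at most $1/8$. This proves~\eqref{eq:window}.

\subsubsection{Completing the induction}

By optional stopping, $\E\sum_tI_t(P\Psi_z-\Psi_z)(s_t,a_t)\le10\ell^2$. We insert~\eqref{eq:F} into~\eqref{eq:window}, and we use
\[
40K^3\ell^2\Lambda\sum_z\tau_z\le\tfrac12,\qquad\sum_z\tau_zb(z)\le8CK\Lambda\rho .
\]
The result is
\[
\E\sum_tI_t|u_t|\le3K+\E\sum_tI_t\Big[\tfrac12b_t+\tfrac12G^*_t+\Big(\frac D2+2+\frac{K\Lambda}\eta+320K^4\ell C\Lambda^2\Big)\rho\Big].
\]
Choose $D:=2\big(2+K\Lambda/\eta+320K^4\ell C\Lambda^2\big)\lesssim1$. This choice is not circular, since $\Lambda$ and $\eta$ do not depend on $D$. The last display then says that $\Phi^{(n)}\le3K$ for all $n$, so the episode is accurate. In the first episode of a stage no zone is known, so the argument needs no induction hypothesis there. \qed

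\section{The lower bound (proof of Thm.~\ref{thm:lower})}\label{app:lower}

Let $\gamma:=d/\alpha$. In this section, implicit constants depend only on $d$ and $\alpha$, rewards are Bernoulli, and the initial state is $0$.

For a small $\eps\le1/100$, let $m:=\lfloor(40\eps)^{-1/\alpha}/4\rfloor\ge1$ and $N:=m^d\asymp\eps^{-\gamma}$. Place cubes $J_1,\dots,J_N$ of side $1/(4m)$ in $[1/2,1]^d$, at mutual distance at least $1/(4m)$. Let $H:=[0,1/4]^d$. For $v\in\{-1,0,1\}^N$, consider the function equal to $20\eps v_i$ on $J_i$ and to $0$ on $H$. It is $\alpha$-H\"older with constant $1$, because $40\eps\le(4m)^{-\alpha}$. By McShane's extension and clipping, it extends to a function $f_v:\cS\to[-20\eps,20\eps]$ with the same constant.

\subsection{The minimax term}

Let the next state be uniform on $\bigcup_iJ_i$, whatever the state and action. Let $r(s,1):=\frac12+f_v(s)$ and $r(s,a):=\frac12-f_v(s)$ for $a\ne1$, where $v$ is uniform on $\{-1,1\}^N$. Then $g^*=\frac12+20\eps$ and $h^*=|f_v|$, so the MDP belongs to $\cM(\alpha,8,1)$.

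Flipping one sign $v_i$ changes the law of the history by a Kullback--Leibler divergence $O(T\eps^2/N)$. This is at most $1/2$ if $\eps=\kappa_1T^{-1/(\gamma+2)}$ with $\kappa_1$ small. For $t\ge2$, the state $s_t$ is independent of the past. By Pinsker's inequality, the action $a_t$ is therefore suboptimal with probability at least $1/4$, in which case it loses $40\eps$. The expected regret, averaged over $v$, is at least $10\eps(T-1)$.

\subsection{The adaptation term}

We may assume that $B^{-3/(2\gamma+1)}\ge T^{-1/(\gamma+2)}$. Since $B\ge\sqrt T$, this forces $\gamma\ge4$. Set
\[
\eps:=\kappa_1B^{-3/(2\gamma+1)},\qquad n:=2\lceil4B/\eps\rceil,\qquad\pi:=n/N .
\]
Then
\[
\pi=O(B\eps^{\gamma-1})=O(\kappa_1^{\gamma-1}),\qquad N\pi^3\eps^4=O(B^3\eps^{2\gamma+1})=O(\kappa_1^{2\gamma+1}).
\]
Fix $\kappa_1$ so small that $\pi\le1/2$ and $e^3N\pi^3(40\eps)^4\le1/20$. For large $T$, the number $n$ is large and $n\le N=O(T^{\gamma/(\gamma+2)})$, so $n\le T/2$.

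\paragraph{The two priors.} We hide light cubes among heavy ones, as in the lower bounds for closeness testing \citep{batu,valiant,chan,dk}. Each cube is independently \emph{heavy} with probability $\pi$, and \emph{light} otherwise. Its intensity is $\iota_i:=1$ if it is heavy, and $\iota_i:=\pi$ if it is light. Let $\mu$ be the mixture of the uniform laws on the $J_i$, with weights proportional to $\iota_i$. Let $\mu_H$ be uniform on $H$. For a function $\chi:\cS\to[0,1]$, define
\begin{align*}
r(s,1)&:=\tfrac12-\eps(1-\chi(s))+f_v(s), & p(\cdot|s,1)&:=(1-\chi(s))\,\mu+\chi(s)\,\mu_H,\\
r(s,a)&:=\tfrac12-f_v(s), & p(\cdot|s,a)&:=\mu_H\qquad(a\ne1).
\end{align*}
Write $s^{(1)}$ for the first coordinate of $s$.

Under the prior $\Prob_0$, we take $f_v\equiv0$ and $\chi(s)=\one\{s^{(1)}\ge1/2\}$. These MDPs belong to $\cM_0(1,1)$, with $g^*=1/2$ and $h^*=0$.

Under the prior $\Prob_1$, we take $\chi(s)=\min\{1,(4s^{(1)}-1)_+\}$. We set $v_i=0$ on heavy cubes, and we draw independent uniform signs $v_i$ on light cubes. The H\"older conditions hold with $L=8$. The optimality equation holds with
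\[
g^*=\tfrac12+\tfrac12\big(20\eps\,\mu(\text{light cubes})-\eps\big)_+ ,
\]
with $h^*=0$ on $H$, and with $h^*=\frac12+|f_v|-g^*$ on the cubes $J_i$. No transition leads to any other state, so we define $h^*$ elsewhere by~\eqref{eq:opt}. Its span is at most $70\eps\le1$. After a shift of $h^*$, these MDPs therefore belong to $\cM(\alpha,8,1)$.

Under both priors the trajectory stays in $H\cup\bigcup_iJ_i$, where the two functions $\chi$ agree. Call playing action $1$ in $H$ an \emph{excursion}. The $i$-th excursion leads to a state $X_i\sim\mu$. The next reward can be written as $Y_i$ or $1-Y_i$, according to the action, where $Y_i$ is Bernoulli with mean $\frac12+f_v(X_i)$. The agent then returns to $H$. Given the MDP, the pairs $(X_i,Y_i)$ are i.i.d. All other randomness is independent of them and has the same law under both priors.

\paragraph{The first $n/2$ pairs do not distinguish the priors.} Consider the experiment in which each cube $J_i$ independently produces a Poisson$(\iota_i)$ number of labelled points. The total intensity is at least $\pi N=n$. By Chebyshev's inequality, there are at least $n/2$ points, except with probability $4/n$. Listed in random order, the points are i.i.d.\ copies of $(X,Y)$, given the MDP and their number.

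Under either prior, the cubes are independent in this experiment, and the positions of the points within a cube carry no information. Code the labels as $\pm1$. Under $\Prob_0$, the probability that a cube shows $k$ points with labels $y\in\{\pm1\}^k$ is at least $2^{-k}\pi e^{-1}/k!$, because the cube may be heavy. Under $\Prob_1$, this probability changes by
\[
(1-\pi)\,e^{-\pi}\,\frac{\pi^k}{k!}\,2^{-k}\sum_{\substack{\emptyset\ne I\subseteq\{1,\dots,k\}\\|I|\text{ even}}}(40\eps)^{|I|}\prod_{i\in I}y_i .
\]
The products $\prod_{i\in I}y_i$ are orthonormal under uniform labels. Hence the $\chi^2$-divergence for one cube is at most
\[
\sum_{k\ge2}\frac{e\,\pi^{2k-1}}{k!}\,2^k(40\eps)^4\le e^3\pi^3(40\eps)^4 .
\]
For all $N$ cubes together it is at most $e^{1/20}-1\le1/16$, so the total variation distance is at most $1/8$. Consequently, the laws of $(X_i,Y_i)_{i\le n/2}$ under the two priors are within $1/8+8/n\le1/4$ in total variation.

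\paragraph{Conclusion.} Let $\mathcal E$ be the event that the algorithm starts at most $n/2$ excursions. It is determined by the first $n/2$ pairs and the other randomness. Under $\Prob_0$, the expected regret equals $\eps$ times the expected number of excursions, and it is at most $B$. By Markov's inequality, $\Prob_0(\mathcal E)\ge3/4$. Hence $\Prob_1(\mathcal E)\ge1/2$.

Except with probability $4/n$, there are at most $3n/2$ heavy cubes. In that case the light cubes have total intensity at least $n/4$, out of at most $5n/2$. So $\mu(\text{light cubes})\ge1/10$, and $g^*\ge\frac12+\frac\eps2$. On $\mathcal E$, at least $T-n\ge T/2$ steps are spent in $H$ with an action $a\ne1$, and each such step has $G^*=g^*-\frac12$. Thus $\sum_tG^*(s_t,a_t)\ge T\eps/4$ with $\Prob_1$-probability at least $1/4$.

The expected regret is at least $\E\sum_tG^*(s_t,a_t)-1$. Averaged over $\Prob_1$, it is therefore at least $T\eps/16-1$. Since $T\eps\ge\kappa_1T^{1-1/(\gamma+2)}$ is large, the theorem follows. \qed

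\section{Results of probability theory}\label{app:prob}

We use the following time-uniform form of the self-normalized inequality of \citet{bercu}. It has no additive term in the range of the increments, which matters in Lem.~\ref{lem:quad}.

\begin{proposition}\label{prop:mart}
Let $(X_i)_{i\le2T}$ be adapted to a filtration, with $|X_i|\le T^2$, and write $\E_{i-1}$ for the conditional expectation given the past. Let $x\ge1$. With probability at least $1-O(\ell)e^{-x}$, the following hold for all $n\le2T$.
\begin{enumerate}
\item[(a)] $\big|\sum_{i\le n}(X_i-\E_{i-1}X_i)\big|\le3\sqrt{x(1+V_n)}$, where $V_n:=\sum_{i\le n}(X_i^2+\E_{i-1}X_i^2)$.
\item[(b)] If all $X_i\in[0,1]$, then each of $\sum_{i\le n}X_i$ and $\sum_{i\le n}\E_{i-1}X_i$ is at most twice the other plus $11x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Z_i:=X_i-\E_{i-1}X_i$. For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Hence, for every real $\lambda$,
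\[
\exp\Big(\lambda\sum_{i\le n}Z_i-\frac{\lambda^2}2\sum_{i\le n}\big(Z_i^2+\E_{i-1}Z_i^2\big)\Big)
\]
is a supermartingale. Also, $Z_i^2+\E_{i-1}Z_i^2\le2(X_i^2+\E_{i-1}X_i^2)$. Fix $v>0$, and apply Ville's maximal inequality with $\lambda=\pm\sqrt{x/v}$. With probability at least $1-2e^{-x}$, every $n$ with $V_n\le v$ satisfies $|\sum_{i\le n}Z_i|\le2\sqrt{xv}$. A union bound over the $O(\ell)$ powers of two $v\in[1,8T^5]$ proves (a).

For (b), call the two sums $a$ and $a'$. Then $V_n\le a+a'$, so (a) gives $|a-a'|\le(1+a+a')/3+27x/4$. Rearranging proves the claim.
\end{proof}

\end{document}
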